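\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vnorm}[1]{\|#1\|_{V_t^{-1}}}
\newcommand{\Hpub}{H^{\mathrm{pub}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A short analysis of Top-$m$ identification for linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity bound of R\'eda, Kaufmann and Delahaye-Duriez for $m$-LinGapE, an algorithm that identifies the $m$ best arms of a linear bandit. Their four-case analysis is replaced by one observation: until the algorithm stops, the confidence width of the two arms it compares is at least half of the gap of either arm. For the largest variance rule, this gives the published bound with a better constant. For the optimized rule, the published constant omits a factor of at most $2$, without which we show that the statement is false. We prove and sharpen the corrected statement, and recover the printed one when the slack $\varepsilon$ is small, in particular for exact identification.
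\end{abstract}

\section{INTRODUCTION}

In a linear bandit, a learner draws noisy samples from $K$ arms whose means are an unknown linear function of known features. In fixed-confidence \emph{Top-$m$ identification}, it must return the $m$ best arms, up to a slack $\varepsilon$ and with error probability at most $\delta$, after as few samples as possible. \citet{reda2021} introduced $m$-LinGapE for this task. Their main result (Theorem~2 in their paper) bounds its stopping time in terms of the gaps of the arms, for two ways of selecting the arm to pull.

At each round, the algorithm compares an arm inside its current guess with an arm outside. The difficulty in the analysis is that the gaps of these two arms are measured from the true $m$-th and $(m+1)$-th means, and either arm may be on the wrong side of that boundary. The published proof treats the four possibilities in turn. We show that there is no need to know which one occurs.

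\paragraph{Related work} Comparing two ambiguous arms is the principle of LUCB \citep{kalyanakrishnan2012} and UGapE \citep{gabillon2012}, both designed for bandits without features. Analyses in that setting use one confidence interval per arm. They either compare these intervals with a fixed level that separates the best arms from the others \citep{kalyanakrishnan2012,kaufmann2013}, or split into cases according to which of the two arms is truly among the best \citep{gabillon2012,jiang2017}. For linear bandits and $m=1$, \citet{xu2018} proposed LinGapE, which uses intervals on differences of means, together with the optimized selection rule. \citet{reda2021} extended the key lemma of that analysis to every $m$, and theirs is the simplest proof of the theorem that we know of. Later gap-index analyses restate this lemma \citep{purohit2025} or follow the same plan \citep{venktesh2026}.

\paragraph{Contributions} First, we replace the key lemma by a stronger inequality, whose proof takes a few lines and has no cases (Lemma~\ref{lem:width}). Two standard steps, a Cauchy--Schwarz inequality and a count of the pulls, then give the bound for both selection rules. The whole argument is in Section~\ref{sec:proof} and relies on no cited result. Second, we compare the constants in Section~\ref{sec:compare}. Part (i) of the published theorem follows in full. Part (ii) cannot be proved as printed: it holds with the constant multiplied by $2$, and a two-armed Gaussian instance shows that no smaller universal multiplier works.

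\paragraph{Notation} We write $[K]=\{1,\dots,K\}$, $(e_a)_{a\in[K]}$ for the canonical basis of $\R^K$, $\|w\|_1=\sum_k|w_k|$, and $\|x\|_M^2=x^\top Mx$ for a positive definite matrix $M$.

\section{SETTING}\label{sec:setting}

Arm $a\in[K]$ has a known feature vector $x_a\in\R^N$ and mean $\mu_a=\theta^\top x_a$, where $\|x_a\|\le L$ and the unknown $\theta$ satisfies $\|\theta\|\le S$. A pull of $a$ returns $\mu_a$ plus a centered $\sigma$-sub-Gaussian noise, independent of the past. We fix $1\le m<K$, $\varepsilon\ge0$ and $\delta\in(0,1)$, and assume that the arms are labelled so that $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K$. The \emph{gap} of arm $a$ is $\mu_a-\mu_{m+1}$ if $a\le m$ and $\mu_m-\mu_a$ otherwise, that is,
\[
\Delta_a=\max(\mu_a-\mu_{m+1},\ \mu_m-\mu_a)\ \ge\ \mu_m-\mu_{m+1}>0.
\]

Quantities indexed by a round $t\ge1$ are computed from the samples available when that round begins. Let $N_a(t)$ be the number of those samples that come from arm $a$, and $R_a(t)$ their sum. For $\lambda>0$, let
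\[
V_t\triangleq\lambda I_N+\sum_{k\in[K]}N_k(t)x_kx_k^\top,\qquad
\hat\theta_t\triangleq V_t^{-1}\sum_{k\in[K]}R_k(t)x_k,\qquad
\hat\mu_a(t)\triangleq\hat\theta_t^\top x_a.
\]
A \emph{threshold} is any positive function $C_{\delta,u}$ that is nondecreasing in $u>0$. It defines the \emph{widths} and the \emph{gap indices}
\[
W_t(i,j)\triangleq\sigma C_{\delta,t}\Vnorm{x_i-x_j},\qquad
B_{i,j}(t)\triangleq\hat\mu_i(t)-\hat\mu_j(t)+W_t(i,j).
\]
The guarantees are deterministic statements on the event
\[
\cE\triangleq\big\{\mu_i-\mu_j\le B_{i,j}(t)\text{ for all rounds $t$ and all }i,j\in[K]\big\}.
\]
Exchanging $i$ and $j$ shows that this is the two-sided event $\cE$ of \citet{reda2021}.

\begin{remark}\label{rem:event}
The choice of threshold determines the probability of $\cE$. Let $n_t=\sum_kN_k(t)$. By \citet[Theorem~2 and Lemma~10]{abbasi2011}, with probability at least $1-\delta$ we have $\|\hat\theta_t-\theta\|_{V_t}\le\sigma\beta(n_t)$ for all $t$, where
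\[
\beta(n)\triangleq\sqrt{2\ln\frac1\delta+N\ln\Big(1+\frac{nL^2}{\lambda N}\Big)}+\frac{\sqrt\lambda}{\sigma}S.
\]
By the Cauchy--Schwarz inequality, $\bP(\cE)\ge1-\delta$ as soon as $C_{\delta,t}\ge\beta(n_t)$ for all $t$.
\end{remark}

\section{THE $m$-LinGapE ALGORITHM}\label{sec:algorithm}

After an optional initialization that pulls each arm once, $m$-LinGapE proceeds in rounds. In round $t$, it forms the set $J(t)$ of the $m$ arms with largest $\hat\mu_a(t)$, and the most ambiguous pair
\[
(b_t,c_t)\in\argmax_{b\in J(t),\ c\notin J(t)}B_{c,b}(t).
\]
Ties may be broken in any way. The algorithm stops at round
\[
\tau_\delta\triangleq\inf\{t\ge1:B_{c_t,b_t}(t)\le\varepsilon\}
\]
and returns $J(\tau_\delta)$. In each round $t<\tau_\delta$, it pulls an arm $a_t$ given by one of two rules.

\paragraph{Largest variance} Take $a_t\in\argmax_{a\in\{b_t,c_t\}}\Vnorm{x_a}$. In a variant, the other arm of the pair is pulled in the same round as well.

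\paragraph{Optimized} For each pair $(i,j)$, fix a minimizer $w^*(i,j)\in\R^K$ of $\|w\|_1$ subject to $\sum_kw_kx_k=x_i-x_j$. With $w=w^*(b_t,c_t)$, take\footnote{This is the rule of \citet{xu2018}, which the published theorem names. Its transcription in Equation~(1) of \citet{reda2021} has $\argmax$ for $\argmin$ and $w_a>0$ for $w_a\neq0$.}
\[
a_t\in\argmin_{a\,:\,w_a\neq0}\ N_a(t)/|w_a|.
\]
The rule is well defined, since $w=0$ would give $x_{b_t}=x_{c_t}$ and $B_{c_t,b_t}(t)=0\le\varepsilon$.

\section{THEORETICAL GUARANTEES}

\subsection{Correctness}

On $\cE$, the choice of $(b_t,c_t)$ ensures that in every round
\begin{equation}\label{eq:cut}
\mu_i\le\mu_j+B_{c_t,b_t}(t)\qquad\text{for all }i\notin J(t),\ j\in J(t).
\end{equation}
Let $j\in J(\tau_\delta)$. By \eqref{eq:cut}, only the $m-1$ other arms of $J(\tau_\delta)$ can have a mean above $\mu_j+\varepsilon$. Hence $\mu_j\ge\mu_m-\varepsilon$, which means that the output is correct on $\cE$.

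\subsection{Sample complexity results}

Let $g_a\triangleq\max(\varepsilon,\Delta_a/2)$, which is positive for every arm $a$.

\begin{theorem}\label{th:main}
On the event $\cE$, the stopping time of $m$-LinGapE satisfies
\[
\tau_\delta\le\inf\big\{u>0:\ u>1+K+HC_{\delta,u}^2\big\},\qquad H\triangleq\sum_{a\in[K]}h_a,
\]
where:
\begin{itemize}
\item[\textbf{\textup{(i)}}] for the largest variance rule, or its variant pulling both arms, $h_a\triangleq4\sigma^2/g_a^2$;
\item[\textbf{\textup{(ii)}}] for the optimized rule, $\displaystyle h_a\triangleq\sigma^2\max_{i,j\in[K]}\frac{\|w^*(i,j)\|_1\,|w^*_a(i,j)|}{\max(g_i,g_j)^2}$.
\end{itemize}
\end{theorem}

The published theorem has the same form, with $\mathcal O(K)$ in place of $K$ and the constant $\Hpub$ of Table~\ref{tab:constants} in place of $H$.

\begin{table}[ht]
\centering
\caption{Complexity constants, with $f_a\triangleq\max\big(\varepsilon,\frac{\varepsilon+\Delta_a}{3}\big)\le g_a$ and $w^*=w^*(i,j)$.}
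\label{tab:constants}
\medskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|l|l}
\textbf{Selection rule} & $\Hpub$ \citep{reda2021} & $H$ (Theorem~\ref{th:main})\\
\hline
(i) largest variance & $\displaystyle4\sigma^2\sum_af_a^{-2}$ & $\displaystyle4\sigma^2\sum_ag_a^{-2}$\\
(ii) optimized & $\displaystyle\sigma^2\sum_a\max_{i,j}\frac{|w^*_a|}{\max(f_i,f_j)^2}$ & $\displaystyle\sigma^2\sum_a\max_{i,j}\frac{\|w^*\|_1|w^*_a|}{\max(g_i,g_j)^2}$
\end{tabular}
\end{table}

\subsection{Proof}\label{sec:proof}

The main step is a lower bound on the width of the ambiguous pair.

\begin{lemma}\label{lem:width}
On $\cE$, every round $t<\tau_\delta$ satisfies $W_t(b_t,c_t)\ge\max(g_{b_t},g_{c_t})$.
\end{lemma}

\begin{proof}
Drop the index $t$, and let $B=B_{c,b}$ and $W=W(b,c)$. The algorithm has not stopped and $\hat\mu_c\le\hat\mu_b$, so $0\le\varepsilon<B\le W$. On $\cE$ we also have $\mu_b-\mu_c\le B_{b,c}=2W-B$.

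By \eqref{eq:cut} and $B\ge0$, only the $m-1$ arms of $J\setminus\{b\}$ can have a mean above $\mu_b+B$, and all $m+1$ arms of $J\cup\{c\}$ have a mean of at least $\mu_c-B$. Therefore
\[
\mu_m\le\mu_b+B\qquad\text{and}\qquad\mu_{m+1}\ge\mu_c-B.
\]
For $a\in\{b,c\}$, it follows that
\[
\Delta_a\le B+\max(\mu_a-\mu_c,\ \mu_b-\mu_a)=B+\max(\mu_b-\mu_c,\ 0)\le2W.\qedhere
\]
\end{proof}

Next, pulls make widths small. The following inequality is the easy half of the theorem of \citet{elfving1952} on optimal designs, and plays the role of Lemma~1 in \citet{xu2018}.

\begin{lemma}\label{lem:design}
If $w\in\R^K$ and $r\ge0$ satisfy $r|w_k|\le N_k(t)$ for all $k$, then $r\Vnorm{\sum_kw_kx_k}^2\le\|w\|_1$.
\end{lemma}

\begin{proof}
Let $y=\sum_kw_kx_k$, $z=V_t^{-1}y$ and $q=\Vnorm{y}^2=y^\top z=z^\top V_tz$. By Cauchy--Schwarz,
\[
rq^2=r\Big(\sum_kw_kx_k^\top z\Big)^2\le\|w\|_1\sum_kr|w_k|(x_k^\top z)^2\le\|w\|_1\,z^\top V_tz=\|w\|_1\,q.\qedhere
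\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that, on $\cE$, every round $t<\tau_\delta$ satisfies
\begin{equation}\label{eq:budget}
N_{a_t}(t)\le h_{a_t}C_{\delta,t}^2.
\end{equation}
Write $a=a_t$ and $W=W_t(b_t,c_t)$. In both displays below, the first inequality is Lemma~\ref{lem:width}.

\textbf{(i).} The triangle inequality and the choice of $a$ give $W\le2\sigma C_{\delta,t}\Vnorm{x_a}$. By Lemma~\ref{lem:design} with $w=e_a$ and $r=N_a(t)$,
\[
N_a(t)\,g_a^2\le N_a(t)W^2\le4\sigma^2C_{\delta,t}^2.
\]

\textbf{(ii).} By the choice of $a$, Lemma~\ref{lem:design} applies with $w=w^*(b_t,c_t)$ and $r=N_a(t)/|w_a|$, so
\[
N_a(t)\max(g_{b_t},g_{c_t})^2\le N_a(t)W^2\le\sigma^2C_{\delta,t}^2\|w\|_1|w_a|.
\]

This proves \eqref{eq:budget}, and we conclude with the usual count. Let $0<u<\tau_\delta$, where $\tau_\delta$ may be infinite. Along the rounds $t\le u$ in which $a_t$ is a given arm $a$, the integer $N_a(t)$ increases strictly and stays in $[0,h_aC_{\delta,u}^2]$. There are thus at most $1+h_aC_{\delta,u}^2$ such rounds. Summing over the arms gives $u-1<\lfloor u\rfloor\le K+HC_{\delta,u}^2$. So every $u>1+K+HC_{\delta,u}^2$ is at least $\tau_\delta$.
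\end{proof}

\subsection{Comparing complexity constants}\label{sec:compare}

\begin{corollary}\label{cor:compare}
The bound of Theorem~\ref{th:main} remains true when $H$ is replaced by:
\begin{itemize}
\item[\textup{(a)}] $\Hpub$, in case \textup{(i)};
\item[\textup{(b)}] $\Hpub$ with each numerator $|w^*_a(i,j)|$ multiplied by $\|w^*(i,j)\|_1$, or by $2$, in case \textup{(ii)};
\item[\textup{(c)}] $\Hpub$ as printed, in case \textup{(ii)} with $\varepsilon\le(\mu_m-\mu_{m+1})/17$.
\end{itemize}
\end{corollary}

\begin{proof}
The bound is nondecreasing in $H$. Since $\frac{\varepsilon+\Delta_a}{3}=\frac13\varepsilon+\frac23\cdot\frac{\Delta_a}{2}$, we have $f_a\le g_a$. Since $e_i-e_j$ is feasible, $\|w^*(i,j)\|_1\le2$. This gives (a) and (b). In (c), $\varepsilon\le\Delta_a/17$ for every $a$, so $f_a\le\frac6{17}\Delta_a\le\frac{12}{17}g_a$ and $2/g_a^2\le1/f_a^2$.
\end{proof}

For $\varepsilon=0$, we get $H=\frac49\Hpub$ in case (i) and $H\le\frac89\Hpub$ in case (ii).

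The absence of $\|w^*\|_1$ from the published constant appears to be an inherited misprint. In the arXiv version of \citet{xu2018}, the numerator is $\rho\,|w^*_a|/\|w^*\|_1$. There $\rho$ is displayed as $\|w^*\|_1$, but is evaluated as $4=\|w^*\|_1^2$ for canonical features. The next result, proved in Appendix~\ref{app:example}, shows that the factor cannot be dropped. It plays no part in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:example}
For every $\kappa\in[1,2)$, there are a two-armed Gaussian instance and a slack $\varepsilon>0$ with the following property. For the optimized rule, the threshold of \citet{reda2021} and any constant $A\ge0$,
\[
\bP\Big(\cE\cap\big\{\tau_\delta>\inf\{u>0:u>A+\kappa\Hpub C_{\delta,u}^2\}\big\}\Big)\longrightarrow1\qquad\text{as }\delta\to0.
\]
\end{proposition}

\section{DISCUSSION}

In the notation of the proof of Lemma~\ref{lem:width}, the four cases of \citet[Lemma~4]{reda2021} serve to establish
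\[
B\le W+\min\big(2W-\max(\Delta_b,\Delta_c),\ 0\big).
\]
Lemma~\ref{lem:width} shows that this minimum is zero in every round before stopping, and these are the only rounds that matter. Bounding $\mu_m$ by counting arms is not new: \citet{gabillon2012} and \citet{reda2021} use it to justify stopping rules. What removes the cases is to use $B\ge0$ from the start, so that $b$ and $c$ can themselves be counted, and to bound $\mu_m$ and $\mu_{m+1}$ together.

The remaining steps also become shorter. Lemma~\ref{lem:design} replaces both an induction based on the Sherman--Morrison formula\footnote{That induction leads to Lemma~2 of \citet{reda2021}, which asserts that $\Vnorm{y}^2\le\|y\|^2/(N_a(t)\|x_a\|^2+\lambda)$ for all $y$. This fails for a nonzero $y$ orthogonal to $x_a\ne0$ when only arm $a$ has been pulled. Their proof of the theorem needs only $y=x_a$, for which it is true.} and the appeal to a lemma of \citet{xu2018}.

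Finally, Lemma~\ref{lem:width} uses nothing about the widths except their symmetry. It therefore applies to any estimator of the means, linear or not, as long as $J(t)$, $(b_t,c_t)$ and $\tau_\delta$ are defined as in Section~\ref{sec:algorithm}. In particular, Theorem~\ref{th:main}(i) holds with the same proof for the individual widths $\sigma C_{\delta,t}(\Vnorm{x_i}+\Vnorm{x_j})$.

\appendix

\section{THE MISSING FACTOR IS NECESSARY}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Choose $\gamma\in(0,1]$ such that $4/(1+\gamma)^2>2\kappa$. Take $K=N=2$, $m=1$, $x_a=e_a$, $\theta=(\gamma,0)^\top$, $\varepsilon=\sigma=\lambda=L=S=1$, and standard Gaussian noise. Then $f_1=f_2=1$ and $w^*(1,2)=-w^*(2,1)=(1,-1)^\top$, so $\Hpub=2$.

\medskip\noindent\textbf{The claimed bound.} With $\ell=2\ln(1/\delta)$, the threshold in Equation~(2) of \citet{reda2021} is
\[
C_{\delta,u}=\sqrt{\ell+2\ln\big(1+(u+1)/2\big)}+1=\beta(u+1).
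\]
With or without initialization we have $n_t\le t+1$, so $\bP(\cE)\ge1-\delta$ by Remark~\ref{rem:event}. For every fixed $\alpha>0$, $C_{\delta,\alpha\ell}^2/\ell\to1$ as $\delta\to0$. Hence, for $\alpha>2\kappa$ and small $\delta$, the value $u=\alpha\ell$ satisfies $u>A+2\kappa C_{\delta,u}^2$. The infimum in the statement is therefore at most $(2\kappa+o(1))\ell$.

\medskip\noindent\textbf{The stopping time.} Draw the noise sequence of each arm in advance, the same for every $\delta$, and let $Z_{a,n}$ be the sum of the first $n$ terms for arm $a$. Fix $\eta>0$. By the strong law of large numbers, there is an almost surely finite $M\ge0$, not depending on $\delta$, such that $|Z_{a,n}|\le\eta n+M$ for all $a$ and $n$. Let $s_t=\Vnorm{x_1-x_2}$, so that
\[
\frac4{t+3}\le s_t^2=\frac1{N_1(t)+1}+\frac1{N_2(t)+1}\le2.
\]
Since $\hat\mu_a(t)=\big(N_a(t)\mu_a+Z_{a,N_a(t)}\big)/(N_a(t)+1)$, we have
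\[
|\hat\mu_1(t)-\hat\mu_2(t)|\le\gamma+2\eta+Ms_t^2\le\gamma+2\eta+2Ms_t.
\]
Stopping at round $t$ requires $C_{\delta,t}s_t-|\hat\mu_1(t)-\hat\mu_2(t)|\le1$, and thus $(\sqrt\ell-2M)s_t\le1+\gamma+2\eta$. Once $\sqrt\ell>2M$, this gives
\[
\tau_\delta+3\ge\frac{4(\sqrt\ell-2M)^2}{(1+\gamma+2\eta)^2}.
\]
Letting $\delta\to0$, and then $\eta\to0$ along a sequence, we obtain $\liminf_{\delta\to0}\tau_\delta/\ell\ge4/(1+\gamma)^2>2\kappa$ almost surely. So $\tau_\delta$ exceeds the infimum with probability tending to $1$. As $\bP(\cE)\to1$ as well, the proposition follows.
\end{proof}

\end{document}
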